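# Optimal Synthesis without Lipschitz Continuity for Optimal Control Problems with Subsmooth State Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Frankowska and Mazzola expressed the optimal synthesis of a state constrained Mayer problem through Dini derivatives of the value function, under a strengthened inward pointing condition that makes this function Lipschitz. We ask what remains of the synthesis under the classical inward pointing condition alone. The dynamics are measurable in time, locally Lipschitz in the state and of linear growth, and the cost is locally Lipschitz. If the constraint is subsmooth, for instance convex, the synthesis still characterizes optimal trajectories, provided it is imposed at every time on their contingent derivatives. For convex problems the value function is absolutely continuous along every feasible trajectory, and it suffices to impose the synthesis almost everywhere. This fails for nonconvex costs. On an orthant, with velocity sets upper semicontinuous in time, the value function can be a Cantor function along a constant trajectory. No differential inclusion then has exactly the optimal trajectories as its almost everywhere solutions.**

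## I. INTRODUCTION

Let $K\subset\mathbb R^n$ be closed and nonempty, $F:[0,1]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R$. An *$F$-trajectory* from $(t_0,x_0)$ is an absolutely continuous solution of

$$x'(t)\in F(t,x(t))\ \text{ a.e. in }[t_0,1],\qquad x(t_0)=x_0. \tag{I.1}$$

It is *feasible* if it stays in $K$. The Mayer problem consists in minimizing $g(x(1))$ over feasible $F$-trajectories. Its infimum is the value function $V(t_0,x_0)$, with $V=+\infty$ outside $[0,1]\times K$. Along a feasible $F$-trajectory, the function

$$\psi(t)=V(t,x(t))$$

is nondecreasing, and it is constant exactly when $x$ is optimal.

For $t<1$ and $V(t,x)$ finite, put

$$D_\uparrow V(t,x)(1,v)=\liminf_{h\to0+,\ v'\to v}\frac{V(t+h,x+hv')-V(t,x)}{h},$$

$$G(t,x)=\{v\in F(t,x)\mid D_\uparrow V(t,x)(1,v)\le0\},$$

and let $G$ be empty elsewhere. Every optimal trajectory solves the *optimal synthesis*

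$$x'(t)\in G(t,x(t))\quad\text{a.e.} \tag{I.2}$$

If $V$ is locally Lipschitz, then $\psi$ is the integral of $D_\uparrow V(t,x(t))(1,x'(t))$, so every solution of (I.2) is optimal. Feedbacks of this type go back to [4], [11], [12].

Under state constraints, Lipschitz continuity of $V$ is usually derived from neighboring feasible trajectory theorems. For continuous $F$, the classical inward pointing condition asks that, at each $x\in\partial K$,

(a) some $w\in F(t,x)$ lies in the interior of the Clarke tangent cone $C_K(x)$.

This suffices if $F$ is Lipschitz [15], absolutely continuous [8], or of bounded variation [9] in time. See also [7] for strictly convex velocity sets. For rougher time dependence, linear estimates fail already on an intersection of two half-spaces [5], [8]. Frankowska and Mazzola [13] restored them by also requiring, with some uniformity, that

(b) for each $v\in F(t,x)\setminus\operatorname{Int}C_K(x)$, the velocity $w$ can be chosen with $w-v\in\operatorname{Int}C_K(x)$.

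A relaxed form appears in [14]. They deduced in [13, Theorem 4.2] that (I.2) characterizes optimal trajectories.

We ask whether the synthesis itself needs (b), or any regularity in time. The sufficiency results for (I.2) under state constraints that we know all pass through Lipschitz continuity of $V$. Without it there are two difficulties. The lower limit defining $D_\uparrow V$ may be reached off the trajectory, as happens for an envelope of optimal trajectories. Moreover, $\psi$ may increase on a null set of times. Unintended solutions of discontinuous feedbacks are a known concern; see [16].

We assume only a version of (a), measurability in time, and the standard hypotheses (H) below. The answer has three parts.

1. If $K$ is subsmooth, the first difficulty never occurs. A feasible trajectory is optimal if and only if, at every time, all its contingent velocities satisfy the inequality defining $G$ (Section III). An example shows that subsmoothness cannot be dropped.
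2. If the problem is convex, the second difficulty does not occur either, and (I.2) characterizes optimal trajectories as it stands (Section IV). Here too $V$ may fail to be Lipschitz.
3. If $g$ is nonconvex, the second difficulty can occur on an orthant, under all the hypotheses of [13, Theorem 4.2] except (b). No other choice of $G$ removes it (Section V).

The positive results rest on the following observation. At almost every time, with respect to any nonatomic measure, a feasible trajectory has a contingent velocity $v$ orthogonal to the whole normal cone. For this particular $v$, condition (b) follows from (a).

## II. ESTIMATES OF THE VALUE FUNCTION

We write $B(x,r)$ for closed balls, $B=B(0,1)$, and $d$ for distance. The Clarke normal cone $N_K(x)$ is the polar of $C_K(x)$. Trajectories of $\operatorname{co}F$ are called *relaxed*. Time intervals are tacitly intersected with $[0,1]$.

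**Hypothesis (H):**

i) $F$ has nonempty closed values and $F(\cdot,x)$ is measurable for every $x$;

ii) for some $c>0$, $F(t,x)\subset c(1+|x|)B$ for all $(t,x)$;

iii) on every ball, $F(t,\cdot)$ is Lipschitz with a modulus integrable in $t$;

iv) $g$ is locally Lipschitz.

**Inward pointing condition (IP):** for every $(\bar t,\bar x)\in[0,1]\times\partial K$, some compact convex set $W\subset\operatorname{Int}C_K(\bar x)$ meets $F(t,x)$ for all $(t,x)$ near $(\bar t,\bar x)$.

**Subsmoothness (S):** for all $R,\varepsilon>0$ there is $\delta>0$ such that

$$\langle n,z-y\rangle\le\varepsilon|n||z-y|\qquad\forall\,y\in K\cap RB,\ z\in K\cap B(y,\delta),\ n\in N_K(y).$$

*Remark:*

1. For continuous $F$, (IP) is (a). Under (H), it also follows from part (a) of the condition in [13] and the upper semicontinuity assumed there. Unlike [13], we take the growth bound constant in time.
2. Subsmooth sets were introduced in [3]. They include convex sets, sets of positive reach, and sets given by finitely many $C^1$ inequalities with positively independent active gradients.

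**Theorem 2.1:** Assume (H), (IP) and (S).

i) On $[0,1]\times K$, the function $V$ is finite, locally Hölder continuous, and equal to the value function of the relaxed problem.

ii) For every $\bar x\in K$ and compact $Q\subset\operatorname{Int}C_K(\bar x)$, there are $C,\delta>0$ such that

$$V(t,y+r\xi)\le V(t,y)+Cr \tag{II.1}$$

for all $t\in[0,1]$, $y\in K\cap B(\bar x,\delta)$, $\xi\in Q$ and $r\in[0,\delta]$.

The proof mixes a given trajectory with an inward one. This device is familiar; see [6], [10] for related estimates on convex sets.

Fix a bounded set of initial states, and choose $R$ so that relaxed trajectories starting there stay in $(R-1)B$. Take a ball containing all relaxed trajectories that start in $(R+1)B$. On it, let $M\ge1$ bound $F$, and let $\lambda(t)$ be the Lipschitz modulus. Put $\Lambda=\exp\int_0^1\lambda$.

We use three classical facts. For the first two see [2, Section 10.4], and for the third see [17].

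- *Filippov's theorem.* If an arc $m$ satisfies $d(m',F(t,m))\le\eta(t)$, then from $(a,y)$ there is an $F$-trajectory $x$ with $|x(t)-m(t)|\le\Lambda\big(|y-m(a)|+\int_a^t\eta\big)$. The same holds for $\operatorname{co}F$.
- *Relaxation.* A relaxed trajectory is a uniform limit of $F$-trajectories with the same initial state.
- If $Q\subset\operatorname{Int}C_K(\bar x)$ is compact, then for some $\delta>0$,

$$B(y+r\xi,r\delta)\subset K\qquad\forall\,y\in K\cap B(\bar x,\delta),\ \xi\in Q,\ r\in[0,\delta]. \tag{II.2}$$

**Lemma 2.2:** Let $(\bar t,\bar x)\in[0,1]\times(K\cap RB)$. There are a compact set $W\subset\operatorname{Int}C_K(\bar x)$ and $\rho>0$ with the following property. From every $(a,y)\in[0,1]\times K$ near $(\bar t,\bar x)$ there is an $F$-trajectory $z$ with

$$z(t)\in y+(t-a)W,\qquad B(z(t),\rho(t-a))\subset K\qquad\forall\,t\in[a,a+\rho].$$

*Proof:* Take $W_0$ from (IP), or $W_0=MB$ if $\bar x\in\operatorname{Int}K$. Choose $\varepsilon>0$ with $W=W_0+\varepsilon B\subset\operatorname{Int}C_K(\bar x)$. Select a measurable $w(t)\in F(t,y)\cap W_0$ and put $m(t)=y+\int_a^tw$. Filippov's theorem gives $z$ with

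$$|z(t)-m(t)|\le\Lambda M(t-a)\int_a^t\lambda\le\varepsilon(t-a)$$

for small $t-a$. Now apply (II.2) to $W$. □

We call $z$ an *inward arc*. By compactness, one $\rho\in(0,1]$ serves for all $(a,y)\in[0,1]\times(K\cap RB)$. Concatenating inward arcs shows that $V$ is finite.

**Lemma 2.3:** There is $\tau_0>0$ with the following property. If $0<\ell\le\tau_0$, $y\in K\cap RB$, $|z-y|\le4M\ell$ and $B(z,\rho\ell)\subset K$, then

$$B\big((1-\theta)y+\theta z,\ \theta\rho\ell/2\big)\subset K\qquad\forall\,\theta\in[0,1].$$

*Proof:* Let $z_1\in B(z,\rho\ell/2)$ and suppose that the segment $m_\theta=y+\theta(z_1-y)$ leaves $K$. Then $\theta\mapsto d(m_\theta,K)$ has a positive derivative at some $\theta\in(0,1)$ with $m_\theta\notin K$.

Let $q$ be a projection of $m_\theta$ on $K$ and put $n=(m_\theta-q)/|m_\theta-q|\in N_K(q)$. Since $d(\cdot,K)\le|\cdot-q|$ with equality at $m_\theta$, that derivative equals $\langle n,z_1-y\rangle$. Hence the point $k=z_1+\rho\ell n/2\in K$ satisfies

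$$\langle n,k-q\rangle\ge\rho\ell/2,\qquad |k-q|\le|z_1-y|+\rho\ell/2\le6M\ell.$$

For small $\ell$ this contradicts (S). □

Put $\beta=\rho/(64M\Lambda)$. Fix any $\tau>0$ such that $2\tau\le\min\{\tau_0,\rho\}$ and $\int_I\lambda\le\beta$ for all intervals $I$ of length at most $2\tau$. If $y,z$ are relaxed trajectories and $\theta(\cdot)$ is a $C^1$ function with values in $[0,1]$, then $m=(1-\theta)y+\theta z$ satisfies

$$d(m',\operatorname{co}F(t,m))\le(2\theta\lambda+|\theta'|)\,|z-y|. \tag{II.3}$$

**Lemma 2.4:** There are $C,\varepsilon_0>0$ with the following property. Let $\hat x,y$ be relaxed trajectories on $[t_0,1]$, with $\hat x$ taking values in $K\cap(R-1)B$. Suppose that $y([t_0,t_0+\tau])\subset\operatorname{Int}K$ and $\|y-\hat x\|_\infty\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$. Then some feasible $F$-trajectory $x$ from $(t_0,y(t_0))$ satisfies $\|x-\hat x\|_\infty\le C\varepsilon$.

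*Proof:* Suppose that $y([t_0,a+\tau])\subset\operatorname{Int}K$, where $a\ge t_0$ and $a+\tau<1$. Let $z$ be an inward arc from $(a,y(a))$. Put $\theta=8\varepsilon/(\rho\tau)\le1$ and $m=(1-\theta)y+\theta z$ on $[a,a+2\tau]$.

With $\ell=t-a$, we have $|z-y|\le2M\ell$. By (II.3), there is a relaxed trajectory $\tilde y$ from $(a,y(a))$ such that

$$|\tilde y-m|\le4M\Lambda\beta\theta\ell=\theta\rho\ell/16.$$

For $0<\ell\le\tau$, Lemma 2.3 applied to $y(t),z(t)$ gives $\tilde y(t)\in\operatorname{Int}K$. For $\tau\le\ell\le2\tau$, the point $m(t)$ is within $\varepsilon\le\theta\rho\ell/8$ of $(1-\theta)\hat x(t)+\theta z(t)$. Lemma 2.3 applied to $\hat x(t),z(t)$ then gives the same conclusion.

Set $\tilde y=y$ before $a$, and extend $\tilde y$ after $a+2\tau$ by Filippov's theorem applied to $y$. Then $\|\tilde y-\hat x\|_\infty\le C_1\varepsilon$, with $C_1$ depending only on $M,\Lambda,\rho$.

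Thus the time spent in $\operatorname{Int}K$ has grown by $\tau$, at the price of a factor $C_1$. If $\varepsilon_0$ is small, at most $1/\tau$ such steps give a relaxed trajectory lying in $\operatorname{Int}K$ on all of $[t_0,1]$. The relaxation theorem completes the proof. □

*Proof of Theorem 2.1:* i) Let $y_1,y_2\in K$ and $\max\{|t_1-t_2|,|y_1-y_2|\}\le\sigma$, with $\sigma\in(0,\tau]$ small. Let $\hat x$ be a feasible relaxed trajectory from $(t_1,y_1)$. It suffices to prove

$$V(t_2,y_2)\le g(\hat x(1))+C\sigma^\beta. \tag{II.4}$$

Indeed, this gives Hölder continuity. Taking equal initial pairs and letting $\sigma\to0$ gives equality with the relaxed value.

If $a:=t_2+\sigma\ge1$, every trajectory from $(t_2,y_2)$ ends within $4M\sigma$ of $\hat x(1)$, and (II.4) holds. Otherwise let $z$ be an inward arc from $(t_2,y_2)$. For $t\in[a,a+\tau]$ put

$$\ell=t-t_2,\qquad\theta=(\sigma/\ell)^\beta,\qquad m=(1-\theta)\hat x+\theta z.$$

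Then $|z-\hat x|\le4M\ell$ and $|\theta'|=\beta\theta/\ell$. Moreover, $\theta\ell$ is increasing and $\int_a^t\theta\le2\theta\ell$. By (II.3), some relaxed trajectory $y$ from $(a,z(a))$ satisfies

$$|y-m|\le16M\Lambda\beta\theta\ell=\theta\rho\ell/4.$$

By Lemma 2.3, $y$ lies in $\operatorname{Int}K$ on $[a,a+\tau]$. Also $|y-\hat x|\le5M\sigma^\beta$ there. Extend $y$ by Filippov's theorem applied to $\hat x$, use Lemma 2.4 on $[a,1]$, and precede the result by $z|_{[t_2,a]}$. This proves (II.4).

ii) Let $\delta_1$ be the constant in (II.2). Let $\hat x$ be a feasible $F$-trajectory from $(t_0,y)$, where $|y-\bar x|\le\delta_1/2$, and let $r>0$ be small. Filippov's theorem applied to $\hat x+r\xi$ gives a trajectory $x$ from $(t_0,y+r\xi)$ with

$$|x(t)-\hat x(t)-r\xi|\le\Lambda r|\xi|\int_{t_0}^t\lambda.$$

Decrease $\tau$, independently of $t_0,y,\xi,r$, so that $M\tau\le\delta_1/2$ and this error is at most $r\delta_1/2$ on $[t_0,t_0+\tau]$. By (II.2), $x$ lies in $\operatorname{Int}K$ on that interval. Lemma 2.4 gives $V(t_0,y+r\xi)\le g(\hat x(1))+Cr$. Take the infimum over $\hat x$. □

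## III. OPTIMAL SYNTHESIS IN THE CONTINGENT SENSE

For $t<1$, let $Dx(t)$ be the set of cluster points of $(x(t+h)-x(t))/h$ as $h\to0+$. Imposing an inclusion on $Dx(t)$ at every time is the notion of solution of Marchaud and Zaremba. For upper semicontinuous maps with compact convex values it agrees with the almost everywhere notion, by a theorem of Ważewski (see [1]). The map $G$ need not be of this kind.

**Theorem 3.1:** Assume (H), (IP) and (S). Let $x$ be a feasible $F$-trajectory on $[t_0,1]$, and let $\mu_s$ be the singular part of the measure $d\psi$. Then

$$\psi'(t)=D_\uparrow V(t,x(t))(1,x'(t))\quad\text{a.e.} \tag{III.1}$$

Moreover, $\mu_s$ has no atoms, and for $\mu_s$-almost every $t$ there is $v\in Dx(t)$ with $D_\uparrow V(t,x(t))(1,v)=+\infty$.

**Corollary 3.2:** Under the same assumptions, the following are equivalent.

i) The trajectory $x$ is optimal.

ii) $D_\uparrow V(t,x(t))(1,v)\le0$ for all $t\in[t_0,1)$ and $v\in Dx(t)$.

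iii) The trajectory $x$ solves (I.2) and, outside a countable set of times, $D_\uparrow V(t,x(t))(1,v)<+\infty$ for all $v\in Dx(t)$.

*Proof:* If $\psi$ is constant, then ii) holds. Clearly ii) implies iii). Under iii), Theorem 3.1 gives $\psi'=0$ a.e. and $\mu_s=0$. □

In particular, a solution of (I.2) whose exceptional set of times is countable is optimal.

To prove the theorem, put

$$L(y)=N_K(y)^\perp=C_K(y)\cap(-C_K(y)).$$

Then

$$\operatorname{Int}C_K(y)+L(y)=\operatorname{Int}C_K(y). \tag{III.2}$$

Call a compact set $E\subset[t_0,1]$ *tangential* if, whenever $s_j<s_j'$ are points of $E$ converging to the same $t$, every cluster point of $(x(s_j')-x(s_j))/(s_j'-s_j)$ lies in $L(x(t))$.

**Lemma 3.3:** Every finite Borel measure on $[t_0,1]$ is carried by a countable union of tangential sets.

*Proof:* The map $N_K$ has closed graph. Indeed, if $y_j\to y$ and $N_K(y_j)\ni n_j\to n$, then (S) gives $\langle n,z-y\rangle\le o(|z-y|)$ for $z\in K$, so $n\in N_K(y)$.

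Hence the functions $t\mapsto d(n,N_K(x(t)))$, $n\in\mathbb Q^n$, are lower semicontinuous. By Lusin's theorem, they are all continuous on a compact set $E$ whose complement has arbitrarily small measure.

Let $s_j,s_j',t$ be as in the definition, let $v$ be a cluster point of the quotients, and let $n\in N_K(x(t))$. By the choice of $E$, there are $n_j\in N_K(x(s_j))$ and $n_j'\in N_K(x(s_j'))$ converging to $n$. Since $x$ is Lipschitz, (S) gives

$$\langle n_j,x(s_j')-x(s_j)\rangle\le o(s_j'-s_j),\qquad\langle n_j',x(s_j)-x(s_j')\rangle\le o(s_j'-s_j).$$

Thus $\langle n,v\rangle=0$. □

Write $D_+\psi$ for the lower right Dini derivative of $\psi$.

**Lemma 3.4:** Let $t<1$, $v\in L(x(t))$ and $\Delta:=D_\uparrow V(t,x(t))(1,v)<+\infty$. Then $D_+\psi(t)<+\infty$. If moreover $x'(t)=v$, then $D_+\psi(t)=\Delta$.

*Proof:* Let $h_j\to0+$ and $v_j\to v$ realize $\Delta$, with $y_j=x(t)+h_jv_j\in K$. Take $W$ from Lemma 2.2 at $(t,x(t))$. By (III.2), for some $\varepsilon>0$,

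$$Q=W-v+\varepsilon B\subset\operatorname{Int}C_K(x(t)).$$

Fix $\kappa\in(0,1)$ and let $z_j$ be an inward arc from $(t+\kappa h_j,x(t+\kappa h_j))$. Then

$$z_j(t+h_j)\in y_j+(1-\kappa)h_j\,(W-v+e_j),$$

where

$$e_j=\frac{x(t+\kappa h_j)-x(t)-\kappa h_jv-h_j(v_j-v)}{(1-\kappa)h_j}.$$

Suppose that $\limsup|e_j|<\varepsilon$. Monotonicity of $V$ along $z_j$ and (II.1) give, for large $j$,

$$\psi(t+\kappa h_j)\le V(t+h_j,z_j(t+h_j))\le V(t+h_j,y_j)+C(1-\kappa)h_j,$$

with $C$ independent of $\kappa$. Therefore

$$\kappa D_+\psi(t)\le\Delta+C(1-\kappa). \tag{III.3}$$

Since $\limsup|e_j|\le\kappa(M+|v|)/(1-\kappa)$, inequality (III.3) holds for small $\kappa$. This proves the first claim.

If $x'(t)=v$, then $e_j\to0$ for every $\kappa$. Letting $\kappa\to1$ gives $D_+\psi(t)\le\Delta$. The opposite inequality follows from the definition of $\Delta$. □

*Proof of Theorem 3.1:* A tangential set has only countably many points isolated from the right. By Lemma 3.3, therefore, $Dx(t)\cap L(x(t))\neq\emptyset$ almost everywhere with respect to any finite nonatomic measure.

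For Lebesgue measure this means $x'(t)\in L(x(t))$ a.e., and Lemma 3.4 gives (III.1).

By Theorem 2.1, $\psi$ is continuous, so $\mu_s$ is nonatomic. By de la Vallée Poussin's theorem [18, Chapter IV], $\psi'(t)=+\infty$ for $\mu_s$-almost every $t$. At such a time, Lemma 3.4 forces $D_\uparrow V(t,x(t))(1,v)=+\infty$ for each $v\in Dx(t)\cap L(x(t))$. □

**Example.** Without (S), Corollary 3.2 fails even for continuous $F$ and everywhere differentiable $x$.

Let $\varphi(s)=\int_0^s\cos(\pi/u)\,du$ for $s>0$, and $\varphi(s)=0$ otherwise. Then $\varphi$ is differentiable and $1$-Lipschitz, with $\varphi'(0)=0$. Put

$$K=\{x\in\mathbb R^3\mid x_3\ge|x_1-\varphi(x_2)|\},$$

$$F(t)=\Big\{(u,1-m,m/4)\ \Big|\ |u|\le1,\ \tfrac{\sqrt t}{2}|u-\varphi'(t)|\le m\le1\Big\}.$$

The map $F$ is continuous, with compact convex values containing $(0,0,1/4)$. Since $K$ is a Lipschitz epigraph, (IP) holds.

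For a feasible trajectory from $(0,0)$, put $\delta(t)=t-x_2(t)$ and $e(t)=x_1(t)-\varphi(t)$. Then $x_3=\delta/4$ and $\delta'\ge\frac{\sqrt t}{2}|e'|$. Write $\delta_k=\delta(1/k)$ and $d_k=1/(k(3k+1))$.

On $[1/k-d_k,1/k]$ we have $(-1)^k\varphi'\ge1/2$. Thus, if $\delta_k\le d_k$, the constraint gives $(-1)^{k+1}e(1/k)\ge\delta_k/4$. If $\delta_k\le d_{k+1}$, this applies at both $1/k$ and $1/(k+1)$, and so

$$\delta_k\ge\Big(1+\frac1{4\sqrt{k+1}}\Big)\delta_{k+1}.$$

Since $d_{k+1}/d_{k+2}=1+O(1/k)$, there is $k_0$ such that $\delta_{k+1}\ge d_{k+2}$ implies $\delta_k\ge d_{k+1}$ for $k\ge k_0$. Hence $\delta(1)\ge c_0:=d_{k_0+1}$ as soon as $\delta_k\ge d_{k+1}$ for one $k\ge k_0$.

Take $g(x)=\min\{1-x_2,c_0\}$. The trajectory $\bar x(t)=(\varphi(t),t,0)$ is optimal, with cost $0$. Consider also the feasible trajectory

$$x(t)=\big(\varphi(t-\delta(t)),\ t-\delta(t),\ \delta(t)/4\big),\qquad\delta(t)=\tfrac23t^{3/2}.$$

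Here $\delta_k\ge d_{k+1}$ for all large $k$. So, for each $t>0$, every feasible continuation of $x|_{[0,t]}$ costs $c_0$. Thus $\psi=c_0$ on $(0,1]$, and ii) of Corollary 3.2 holds for $t>0$. It also holds at $t=0$, because $x'(0)=\bar x'(0)$. Yet $x$ is not optimal.

## IV. CONVEX PROBLEMS

**Theorem 4.1:** Assume (H) and (IP). Suppose that $K$ and $g$ are convex, and that the restriction of $\operatorname{co}F(t,\cdot)$ to $K$ has convex graph for a.e. $t$. Then $V$ is absolutely continuous along every feasible $F$-trajectory $x$ on $[t_0,1]$, and

$$g(x(1))-V(t_0,x(t_0))=\int_{t_0}^1D_\uparrow V(t,x(t))(1,x'(t))\,dt.$$

In particular, the solutions of (I.2) are exactly the optimal trajectories.

The graph condition holds for linear systems $F(t,x)=A(t)x+U(t)$. We first prove a lemma on real functions. Its hypothesis resembles the one-sided $A_1$ condition for weights [19], but is imposed only on a null set.

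**Lemma 4.2:** Let $\Psi$ be continuous and strictly increasing, $\mu=d\Psi$, and $q(s,t)=\mu([s,t])/(t-s)$. Let $E$ be a compact Lebesgue null set. Suppose that, for some $A\ge1$,

$$q(s,t)\le A\,q(s',t)\qquad\text{for all }s\le s'<t\text{ in }E. \tag{IV.1}$$

Then $\mu(E)=0$.

*Proof:* Suppose that $\mu(E)>0$, that is, $\Psi(E)$ has positive Lebesgue measure. Since $E$ is null, the derivative of $\Psi^{-1}$ vanishes a.e. on $\Psi(E)$. Choose a density point $\Psi(s)$ of $\Psi(E)$, with $s\in E$, at which it vanishes. Then $E$ accumulates at $s$ from the right and, as $t\to s+$,

$$q(s,t)\to+\infty,\qquad\mu([s,t]\setminus E)=o\big(\mu([s,t])\big). \tag{IV.2}$$

For $t\in E$ with $t>s$, let $t^*$ be the first point of $E$ in $[(s+t)/2,t]$. The components $(a,b)$ of $[s,t]\setminus E$ with $b\ge t^*$ cover almost all of $[(s+t)/2,t]$. By (IV.1), each of them satisfies

$$\mu((a,b))\ge\frac{b-a}{A}\,q(s,b)\ge\frac{b-a}{A(t-s)}\,\mu([s,t^*]).$$

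Summing gives $\mu([s,t^*])\le2A\,\mu([s,t]\setminus E)$.

For $t$ near $s$, it follows that $\mu([s,t^*])\le\frac12\mu([s,t])$, and hence $q(s,t^*)\le q(s,t)$. Iterating $t\mapsto t^*$ gives a sequence decreasing to $s$ along which $q(s,\cdot)$ is bounded. This contradicts (IV.2). □

*Proof of Theorem 4.1:* Convex sets satisfy (S). The relaxed value function is convex in the state, so $V(t,\cdot)$ is convex by Theorem 2.1. By Theorem 3.1, it remains to show that $\mu_s=0$.

Suppose not. Lemma 3.3 gives a tangential Lebesgue null set $E$ with $\mu_s(E)>0$. Let $\bar t$ be in the support of $\mu_s|_E$, put $\bar x=x(\bar t)$, and take $W$ from Lemma 2.2. By (III.2), there is $\varepsilon\in(0,1)$ with

$$Q=W+(L(\bar x)\cap MB)+2\varepsilon B\subset\operatorname{Int}C_K(\bar x).$$

Replace $E$ by its intersection with a small closed neighborhood of $\bar t$. Then $\mu_s(E)$ is still positive, and all difference quotients of $x|_E$ lie within $\varepsilon$ of $L(\bar x)\cap MB$. We take the neighborhood small enough for Lemma 2.2 and (II.1) to apply below.

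Let $s\le s'<t$ be in $E$, and let $y$ be any feasible $F$-trajectory from $(s,x(s))$. Put

$$\kappa=\frac{\varepsilon}{2M},\qquad\theta=\kappa\,\frac{t-s'}{t-s},\qquad y_\theta=(1-\theta)x(t)+\theta y(t)\in K.$$

Since $|y(t)-x(t)|\le2M(t-s)$, we have $|y_\theta-x(t)|\le\varepsilon(t-s')$. Hence an inward arc $z$ from $(s',x(s'))$ satisfies $z(t)\in y_\theta+(t-s')Q$. By (II.1) and convexity,

$$\psi(s')\le V(t,z(t))\le V(t,y_\theta)+C(t-s')\le(1-\theta)\psi(t)+\theta g(y(1))+C(t-s').$$

Taking the infimum over $y$ replaces $g(y(1))$ by $\psi(s)$. Rearranging gives

$$\kappa\,\frac{\psi(t)-\psi(s)}{t-s}\le\frac{\psi(t)-\psi(s')}{t-s'}+C.$$

Thus $\Psi(t)=\psi(t)+Ct$ satisfies (IV.1) with $A=1+1/\kappa$. Lemma 4.2 gives $\mu_s(E)=0$, a contradiction. □

## V. A CANTOR FUNCTION ALONG A TRAJECTORY

**Theorem 5.1:** Let $K=\mathbb R_+^{128}$. There are an upper semicontinuous map $F=F(t)$, whose values are four convex polytopes containing $0$, and a Lipschitz function $g$, such that (H), (IP) and the following hold.

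i) The function $V(\cdot,0)$ increases continuously from $0$ to $1$ and is locally constant outside a compact null set. Hence $x\equiv0$ solves (I.2) and is not optimal.

ii) Let $\Gamma$ be any set-valued map such that all optimal trajectories, from all initial pairs, solve $x'\in\Gamma(t,x)$ a.e. Then $x\equiv0$ solves this inclusion too.

iii) If $g$ is replaced by a suitable linear function, then Theorem 4.1 applies, but $V(\cdot,0)$ is not Lipschitz.

The system is a linear production model, and we use supporting prices as is usual for such models. For each $s$ in a Cantor set, we build a trajectory from $(s,0)$ whose endpoint is far from everything reachable by leaving the origin later.

*Proof:* **Step 1. The dynamics.** Write $x=(x^0,x^1)\in\mathbb R^{64}\times\mathbb R^{64}$, with superscripts read modulo $2$. Let $e_1,\dots,e_{64}$ be the standard basis and $e=\sum e_i$. Put

$$r=10^{-3},\qquad Z=[0,4]^{64},\qquad u_i=\frac{e_i}2+\frac e{128},\qquad T_i\zeta=\zeta-\frac34\langle u_i,\zeta\rangle e.$$

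For $\zeta\in Z$, define $v=v_k(i,\zeta)$ by

$$v^k=e+e_i+\tfrac1{16}T_i\zeta,\qquad v^{k+1}=-r^i\zeta.$$

The coordinates of $T_i\zeta$ lie in $[-3,4]$, so those of $v^k$ lie in $[13/16,9/4]$. Let $P_k$ be the convex hull of $0$, $r^{64}(e,e)$ and all the $v_k(i,\zeta)$. It depends only on the parity of $k$. Let $P=\operatorname{co}\{0,(e,e)\}$.

For each finite word $\sigma$ in the letters $1,\dots,64$ we define a closed interval $I_\sigma$, starting from $I_\emptyset=[0,1]$. The intervals $I_{\sigma1},\dots,I_{\sigma64}$ have lengths $|I_{\sigma i}|=r^i|I_\sigma|$. They are adjacent, in this order, and the last one ends where the first third of $I_\sigma$ ends. Let $S_\sigma$ be the open middle third of $I_\sigma$, and put

$$\mathcal C=\bigcap_k\ \bigcup_{|\sigma|=k}I_\sigma.$$

The $S_\sigma$ are disjoint. Their endpoints, together with $\mathcal C$, form a compact null set $\mathcal N$. Define

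$$F(t)=\begin{cases}P_{|\sigma|}&t\in S_\sigma,\\ \operatorname{co}(P\cup P_0\cup P_1)&t\in\mathcal N,\\ P&\text{otherwise.}\end{cases}$$

This map is locally constant outside $\mathcal N$, and it is upper semicontinuous. All its values contain $r^{64}(e,e)$, so (IP) holds.

**Step 2. Prices.** Fix $s\in\mathcal C$, with address $(i_1,i_2,\dots)$. For $k\ge0$, let $I_k=I_{i_1\dots i_k}$. Denote its length by $3\ell_k$ and its middle third by $S_k=(a_k,b_k)$. Put

$$\pi_k=3\sum_{j\ge1}4^{-j}u_{i_{k+j}},\qquad\gamma_k=\frac{64^{-k}}{\ell_k},\qquad q_k=\gamma_k\pi_k,\qquad q_{-1}=0.$$

Each $\pi_k$ is a probability vector with entries in $[\frac1{128},\frac12+\frac1{128}]$. With $i=i_{k+1}$, we have $\pi_k=\frac34u_i+\frac14\pi_{k+1}$. Consequently,

$$\tfrac1{16}T_i^*q_k=r^iq_{k+1},\qquad\langle\pi_k,e_i-e_j\rangle\ge\tfrac14\quad(j\ne i). \tag{V.1}$$

Since $\gamma_{k+1}/\gamma_k\ge1/(64r)$ and $(64r)^{-2}>128$, we also have $q_{k+1}\ge q_{k-1}$ coordinatewise.

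Define $p$ on $(s,1]$ by

$$p^k=q_k,\quad p^{k+1}=q_{k+1}\ \text{ on }(b_{k+1},b_k],\qquad p=(q_0,0)\ \text{ on }(b_0,1].$$

Then $p$ is nonnegative and nonincreasing, and $|p(1)|\le3$. At $b_k$ only $p^{k+1}$ jumps, from $q_{k+1}$ to $q_{k-1}$. Put

$$H(t)=\max_{v\in F(t)}\langle p(t),v\rangle\ge0.$$

Let $t\in S_k$ and $i=i_{k+1}$. By (V.1), for every $\zeta\in Z$ and $j\neq i$,

$$\langle p(t),v_k(i,\zeta)\rangle=\gamma_k(1+\langle\pi_k,e_i\rangle),$$

$$\langle p(t),v_k(j,\zeta)\rangle\le\gamma_k\big(1+\langle\pi_k,e_j\rangle+\tfrac14\big)\le\gamma_k(1+\langle\pi_k,e_i\rangle).$$

Also $\langle p(t),r^{64}(e,e)\rangle=r^{64}(\gamma_k+\gamma_{k+1})\le\gamma_k$. Thus every $v_k(i_{k+1},\zeta)$ attains $H$ on $S_k$, and

$$\int_{S_k}H\ge64^{-k}. \tag{V.2}$$

**Step 3. A trajectory from $(s,0)$.** The rest of $(s,1]$ consists of the intervals $J_0=[b_0,1]$ and $J_k=[b_k,a_{k-1}]$, $k\ge1$. On these, fix any measurable velocity attaining $H$.

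Each $J_k$ begins with the last third of $I_k$, where this velocity is $(e,e)$ a.e. The remainder of $J_k$ has length at most $3\ell_kr/(1-r)$, and all velocities have coordinates bounded by $9/4$. Hence the displacement over any initial segment of $J_k$ has all its coordinates in $[0,1.01\,\ell_k]$.

On $S_k$ use a constant velocity $v_k(i_{k+1},\zeta_k)$, with $\zeta_k\in Z$ still to be chosen. Let $x_s$ be the resulting trajectory from $(s,0)$. The interval $[b_{k+2},b_k]$ consists of $J_{k+2},S_{k+1},J_{k+1},S_k$, in this order. The increment of $x_s^{k+1}$ over it is

$$\ell_{k+1}\big(\Phi_k(\zeta_{k+1})-\zeta_k\big),\qquad\Phi_k(\zeta)=c_k+e+e_{i_{k+2}}+\tfrac1{16}T_{i_{k+2}}\zeta.$$

Here $c_k\in[0,1.02]^{64}$ comes from $J_{k+2}$ and $J_{k+1}$, and does not depend on the $\zeta_j$.

Each $\Phi_k$ maps $Z$ continuously into itself. By compactness, we can choose the $\zeta_k$ so that $\zeta_k=\Phi_k(\zeta_{k+1})$ for all $k$. All these increments then vanish. Since $b_k\to s$,

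$$x_s^{k+1}(b_k)=0\qquad\forall\,k\ge0. \tag{V.3}$$

The component $x_s^{k+1}$ is nonnegative on $[b_{k+2},a_k]$ and decreases linearly to $0$ on $S_k$. Likewise, $x_s^0\ge0$ after $b_1$ and $x_s^1\ge0$ after $b_0$. So $x_s$ is feasible.

By (V.3), $\langle p,x_s\rangle$ has no jumps. It is nonnegative and has derivative $H$, so $\langle p(1),x_s(1)\rangle\ge\int_s^1H$.

Now let $y$ be feasible from $(t,0)$, with $t>s$. The function $\langle p,y\rangle$ starts at $0$, has derivative at most $H$, and has only downward jumps. So $\langle p(1),y(1)\rangle\le\int_t^1H$, and

$$\langle p(1),x_s(1)-y(1)\rangle\ge\int_s^tH. \tag{V.4}$$

**Step 4. The cost.** Let $f$ be the distribution function of the probability measure on $\mathcal C$ that gives mass $64^{-|\sigma|}$ to each $I_\sigma$.

For $s,t,y$ as in (V.4), let $k$ be the largest index with $t\in I_k$. Then $f(t)-f(s)\le64^{-k}$ and $S_{k+1}\subset(s,t)$. By (V.2) and (V.4),

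$$f(t)\le f(s)+192\,|x_s(1)-y(1)|. \tag{V.5}$$

This also holds for $s\ge t$, since $f$ is nondecreasing. Define the Lipschitz function

$$g(x)=\min\Big\{1,\ \inf_{s\in\mathcal C}\big(f(s)+192\,|x-x_s(1)|\big)\Big\}.$$

By (V.5), $V(t,0)\ge f(t)$. Conversely, let $s$ be the first point of $\mathcal C$ in $[t,1]$. Resting at $0$ until $s$ and then following $x_s$ costs at most $f(s)=f(t)$. If there is no such point, resting until time $1$ costs at most $1=f(t)$. Hence $V(t,0)=f(t)$, which proves i).

The trajectories just described are optimal. They force $0\in\Gamma(t,0)$ a.e. on each component of $[0,1]\setminus\mathcal C$, which proves ii).

Finally, fix $s\in\mathcal C$ and use the cost $-\langle p(1),\cdot\rangle$. By (V.2) and (V.4), its value function satisfies $V(b_k,0)-V(s,0)\ge64^{-k}$, whereas $b_k-s\le1000^{-k}$. This proves iii). □

## VI. CONCLUSIONS

Under (H), the classical inward pointing condition and subsmoothness of the constraint, Dini derivatives of the value function still identify the optimal trajectories. Neither the additional condition of [13] nor regularity in time beyond measurability is needed. What changes is the notion of solution. Contingent solutions of the synthesis are always optimal. Almost everywhere solutions are optimal for convex problems, but not in general.

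The velocity sets in Theorem 5.1 are only upper semicontinuous in time, and we have not tried to lower the dimension. We do not know whether a nonoptimal almost everywhere solution can exist under (H), (IP) and (S) when $F$ is continuous.
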